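# Teaching Humans When To Defer Without Knowing Their Metric: A Sharp Threshold for Linear Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Exemplar-based onboarding teaches a person when to rely on an AI through examples from which they generalize by similarity. Its guarantee assumes that the teacher knows the person's similarity measure. We determine the cost of dropping this assumption for the radius nearest neighbor learner, when the best deferral rule is a halfspace in $\mathbb R^d$ and the human uses an unknown Mahalanobis metric with eigenvalues in $[1,\kappa]$.

The teacher may synthesize examples, fixes its lessons in advance, and attaches at most $c$ contrasting examples to each. For every such metric, the correct action must win the human's vote by at least one on all unit inputs with margin $\gamma$. For fixed $\kappa,c,\gamma$, we prove a sharp threshold at

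$$\gamma_c=1\Big/T_{c+1}\!\Big(\frac{\kappa+1}{\kappa-1}\Big),$$

where $T_{c+1}$ is the Chebyshev polynomial. Above it, polynomially many truthful lessons suffice. Below it, $2^{\Theta(d)}$ are needed, even if the teacher may lie. Each contrasting example is thus worth exactly one step of Chebyshev iteration. For Gaussian inputs, constant priors and truthful exemplars of bounded norm, we also prove an exponential separation between zero and one contrasting example in expected loss.

## 1 Introduction

A person who works with an automated classifier must decide, case by case, whether to accept its answer. Mozannar, Satyanarayan and Sontag [MSS22] proposed to teach this decision before deployment. Each lesson shows an exemplar, the right action on it, and contrasting examples that mark how far the lesson extends. On a new case, the person takes a similarity-weighted vote among the lessons that apply.

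To choose the lessons, the teacher needs the person's similarity measure. In practice it substitutes the distance in a machine embedding. A central question is whether better lessons can make up for this substitution. The teacher might hope to add examples until the curriculum works for everyone whose geometry is reasonably close to its own.

In this work, we answer the question for linear deferral rules and linear distortions of the embedding, formalized in sections 3 and 4. If the metric is known, two exemplars teach the exact rule to a learner with Gaussian weights. If it is unknown, we show in section 5 that the margin a fixed curriculum can guarantee has a floor. Passing this floor with a non-negligible lead in the vote takes exponentially many lessons. Its exact location depends only on the distortion and on the number of contrasting examples *within a single lesson*.

For instance, suppose that perceived distances lie between one and two times the teacher's distances. With zero, one and two contrasting examples, the floors are $0.6$, about $0.22$, and about $0.074$. Under this guarantee, no subexponential number of extra lessons replaces one more contrasting example per lesson.

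The upper bound makes the human's vote approximately invert their own metric. The lower bound constructs two random pairs (metric, input) whose inputs almost always lie on opposite sides of the boundary. Yet the distances perceived in any one lesson have exactly the same distribution under both.

## 2 Related Work

Our learner is that of [MSS22], who prove a $1-1/\mathrm e$ guarantee for greedy selection with a known similarity measure and consistent regions. Later work learns the regions, describes them in language, and combines them by an unweighted majority [MLW+23]. We cover both voting rules. Similarity-weighted voting under an adjustable metric is also a standard model of human categorization [Nos86].

The closest work on our question is [SCM+24]. Through simulations and human studies, it finds that a mismatch between the representations of teacher and student hurts teaching, and that a diverse class is harder to teach with common examples. [ZLL17] study teaching many learners at once, and [DMH+20] analyze teachers with imperfect knowledge. Interaction can overcome an unknown representation for gradient learners [LDL+18] and for consistent learners [DHPZ19]. Contrastive examples have been studied as an aid to active learners [WSC21, RMC+26]. We know of no earlier result that locates the limit of a fixed curriculum for exemplar learners with an unknown metric.

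Finally, our lower bound borrows from the complexity of linear systems, where Chebyshev polynomials and randomly rotated matrices are standard tools [NY83, CDL+24, DEM26, Sha26]. Those results limit one algorithm that makes few queries. A vote can amplify tiny advantages of many separate lessons, so we must make every advantage exponentially small. Our new step couples the eigenvalue multiplicities to the input so that two distributions agree exactly. The reflection used there is an instance of Ásgeirsson's mean value theorem [Asg37]. The final averaging is the discriminator argument of [HMP+93].

## 3 Problem Setup

Inputs are points $x\in\mathbb R^d$ in the teacher's embedding. On each input the human either defers to the AI (action $+1$) or predicts alone (action $-1$). Both predictors are fixed.

Let $e=e_1$ be the first basis vector. The AI is right and the human wrong when $\langle e,x\rangle>0$, and the reverse holds when $\langle e,x\rangle<0$. The best action is therefore $\operatorname{sign}\langle e,x\rangle$, which the teacher knows.

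**System objective.** The 0-1 loss of the team is the probability that the human takes the wrong action. Our main result concerns correctness on all unit inputs with $|\langle e,x\rangle|\ge\gamma$, which gives zero loss under every distribution with that margin. We also consider the *Gaussian loss*, which is the loss when $x\sim\mathcal N(0,I/d)$.

## 4 Human Mental Model

**Assumption 1 (Similarity).** The human perceives the squared distance between $x$ and $z$ as $q(x-z)$, where $q(v)=v^\top Mv$. The teacher knows only that $M$ belongs to

$$\mathcal M_d=\{M\in\mathbb R^{d\times d}\text{ symmetric}: I\preceq M\preceq\kappa I\},\qquad\kappa>1.$$

An exemplar $z$ has weight $\varphi(q(x-z))$ at $x$. The *profile* $\varphi:[0,\infty)\to(0,1]$ is nonincreasing and twice continuously differentiable.

**Assumption 2 (Rejector).** A *lesson* consists of an exemplar $z$, an action $s\in\{\pm1\}$, a nominal squared radius $\rho\in(0,\infty]$, and contrasting examples $w_1,\dots,w_k$. It *covers* $x$ if

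$$q(x-z)<\min\{\rho,\ q(w_1-z),\dots,q(w_k-z)\}.$$

A *curriculum* is a list of $m$ lessons, with repetitions counted. The human computes

$$V(x)=\sum_{i=1}^m s_i\,\varphi(q(x-z_i))\,\mathbb I\{\text{lesson }i\text{ covers }x\}.$$

They take the action $\operatorname{sign}V(x)$, and follow their prior rejector if $V(x)=0$.

**Discussion on the Assumptions.** The profile $\varphi(t)=\exp(-t)$ gives the RBF learner simulated in [MSS22], and $\varphi\equiv1$ gives the majority vote of [MLW+23]. With no contrasting examples, the teacher transmits a numerical radius, as in the analysis of [MSS22]. With one, the region can end at a displayed point, as in their teaching protocol. The second kind of radius adapts to the human's metric.

A lesson is *truthful* if $s\langle e,z\rangle>0$ and $s\langle e,w_j\rangle<0$ for all $j$. The teacher may choose any points of $\mathbb R^d$, and regions may overlap and cross the boundary.

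## 5 Teaching a Student with an Unknown Metric

**Formulation.** A curriculum *teaches with margin $\gamma$* if

$$\operatorname{sign}\langle e,x\rangle\cdot V(x)\ge1\qquad\text{for all }M\in\mathcal M_d\text{ and all unit }x\text{ with }|\langle e,x\rangle|\ge\gamma.\tag{1}$$

For a majority voter, (1) says precisely that the human is correct whatever their prior. For other profiles it also excludes votes decided by a vanishing lead. Let $m_c(d)$ be the least size of a truthful curriculum that satisfies (1) with at most $c$ contrasting examples per lesson.

**Two exemplars.** Show $z$ and $-z$ with actions $+1$ and $-1$ and infinite radii. If $\varphi$ is strictly decreasing, the human learns the rule $\operatorname{sign}\langle Mz,x\rangle$. A teacher who knows $M$ takes $z=M^{-1}e$ and obtains zero loss. Our teacher cannot solve this linear system, because only the human has access to $M$.

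**Theoretical Guarantees.** With $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, define

$$\gamma_c=\frac1{T_{c+1}\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2\delta^{c+1}}{1+\delta^{2c+2}},\qquad\theta_c=\arcsin\gamma_c.$$

Throughout, $d\to\infty$, and implicit constants may depend on $\kappa,c,\gamma,\varphi$.

**Theorem 1.** *Fix $\kappa>1$, an integer $c\ge0$, a margin $\gamma\in(0,1)$ and a profile $\varphi$. Under Assumptions 1 and 2,*

$$m_c(d)=O\big(d^{\,2(c+1)^2+c}\big)\ \text{ if }\gamma>\gamma_c,\qquad\qquad m_c(d)=2^{\Theta(d)}\ \text{ if }\gamma<\gamma_c.$$

*The lower bound also holds for untruthful curricula, and with the lead $1$ in (1) replaced by $2^{-o(d)}$.*

All proofs are in Appendix A. For large $\kappa$ and small $\gamma$, the theorem says that a polynomial curriculum needs about $\frac12\sqrt\kappa\,\ln(2/\gamma)$ examples in a single lesson, and that this many suffice. Its two halves follow from stronger statements.

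**Theorem 2.** *Fix $\kappa$ and $c$. For all large $d$ there is a truthful curriculum of size $O(d^{\,2(c+1)^2+c})$, with at most $c$ contrasting examples per lesson and all examples of norm at most $9\sqrt\kappa$, with the following property. For every $M\in\mathcal M_d$ there is a unit vector $n$ within angle $\theta_c$ of $e$ such that, for every profile $\varphi$,*

$$\operatorname{sign}\langle n,x\rangle\cdot V(x)\ge1\qquad\text{whenever }\gamma_c\le\|x\|\le2\text{ and }|\langle n,x\rangle|\ge C/d.$$

*Here $C$ depends only on $\kappa,c,\varphi$.*

Each contrasting example lets the vote be multiplied by one entry of $M$. With $c$ of them, we can replace $M^{-1}e$ by a polynomial of degree $c$ in those entries. The next theorem shows that no other use of the perceived distances within a lesson gives a better margin.

**Theorem 3.** *Fix $\kappa$, $c$ and $0<\gamma<\gamma_c$. For all large $d$ there are distributions $\mu_+,\mu_-$ on pairs $(M,x)$, with $M\in\mathcal M_d$ and $\|x\|=1$, such that:*

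1. *Under $\mu_\pm$, we have $\pm\langle e,x\rangle\ge\gamma$ except with probability $2^{-\Omega(d)}$.*
2. *For any fixed $z_1,\dots,z_{c+1}\in\mathbb R^d$, the pairwise perceived distances among $x,z_1,\dots,z_{c+1}$ have the same joint law under $\mu_+$ and $\mu_-$.*

*Consequently, let $V$ be any sum of $m$ terms with values in $[-1,1]$, each a measurable function of the perceived distances among $x$ and at most $c+1$ fixed points. If $V$ satisfies (1) with lead $\Delta>0$ in place of $1$, then $m\ge\Delta\,2^{\Omega(d)}$.*

The protocol of [MSS22] displays two contrasting points, one inside the region and one outside. Theorem 3 with $c=2$ applies however the human uses their distances to set the radius or the weight of a lesson.

**Expected loss.** Without contrasting examples, the floor also holds on average over inputs, with no requirement on the lead.

**Theorem 4.** *Fix $\kappa$, a profile and a constant prior. Consider truthful curricula of size $2^{o(d)}$ with no contrasting examples and with exemplars of norm $O(1)$. Each has Gaussian loss at least $\theta_0/\pi-o(1)$ for some $M\in\mathcal M_d$.*

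*If $\varphi$ is strictly decreasing, the two exemplars $\pm e$ have Gaussian loss at most $\theta_0/\pi$ for every $M\in\mathcal M_d$. The curriculum of Theorem 2 has Gaussian loss at most $\theta_c/\pi+o(1)$ for every $M\in\mathcal M_d$.*

For $\kappa=4$, one contrasting example per lesson lowers the worst-case loss from about $20.5\%$ to at most $7.1\%$ in high dimension.

## 6 Discussion

Using an embedding in place of the human's metric has a cost that a longer curriculum of the same form does not remove. In our model, contrasting examples reduce this cost geometrically, because the human measures the radii they define in their own metric.

One limitation is that the construction in Theorem 2 is not a practical curriculum. It uses many synthesized examples and relies on accurate cancellation, and its role is to show that the lower bound is exact. The lower bounds apply equally to teachers restricted to a pool of real examples.

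We also leave several cases open. For $c\ge1$, we have not shown that $\theta_c/\pi$ is the optimal Gaussian loss. Theorem 1 does not cover $\gamma=\gamma_c$, weighted voters who resolve exponentially small leads, or teachers who adapt to the human's responses.

## A Theoretical Results and Proofs

### A.1 Further Derivations

Put $r=c+1$ and

$$R(\lambda)=\gamma_c\,T_r\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big),\qquad\lambda_l=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{l\pi}r\quad(l=0,\dots,r).$$

Then $R(0)=1$, $|R|\le\gamma_c$ on $[1,\kappa]$, and $R(\lambda_l)=(-1)^l\gamma_c$. Let $g_l=\gamma_c\prod_{k\ne l}\lambda_k/(\lambda_k-\lambda_l)$. Lagrange interpolation gives

$$\sum_{l=0}^r g_lP(\lambda_l)=\gamma_cP(0)\qquad\text{for every polynomial }P\text{ of degree at most }r.\tag{2}$$

The sign of $g_l$ is $(-1)^l$. Taking $P=1$ and $P=R$ therefore gives

$$\sum_lg_l=\gamma_c,\qquad\sum_l|g_l|=1.\tag{3}$$

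A truthful teacher cannot attach arbitrary signs to exemplars in the direction $e$. For this reason we need a substitute for $M^{-1}e$ whose first coordinate is constant. Write

$$M=\begin{pmatrix}h&a^\top\\a&B\end{pmatrix}.$$

**Lemma 1.** *There is a polynomial $f$ of degree at most $c-1$, depending only on $\kappa$ and $c$, with the following property. For all $d\ge2$ and $M\in\mathcal M_d$, the vector $y(M)=(1,f(B)a)$ satisfies $\angle(My(M),e)\le\theta_c$. For $c=0$ we have $f=0$.*

*Proof.* We first allow $f$ to depend on $M$. The polynomial $p(\lambda)=(1-R(\lambda))/\lambda$ has degree $c$, and $\|Mp(M)e-e\|=\|R(M)e\|\le\gamma_c$. Hence $\angle(Mp(M)e,e)\le\theta_c$.

By induction, $M^ke=(e^\top M^ke,\ f_k(B)a)$, where $f_0=0$ and $f_{k+1}(\lambda)=e^\top M^ke+\lambda f_k(\lambda)$. Thus $f_k$ has degree at most $k-1$ and coefficients bounded by $\kappa^k$. Also $e^\top p(M)e\ge(1-\gamma_c)/\kappa$. Dividing $p(M)e$ by this first coordinate gives a vector $(1,f(B)a)$. Here $f$ lies in a compact convex set $\mathcal F$ of polynomials of degree at most $c-1$, and $\mathcal F$ depends only on $\kappa,c$.

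Now define

$$J(f,M)=\|a+Bf(B)a\|-\tan\theta_c\,\big(h+a^\top f(B)a\big).$$

The angle condition is equivalent to $J(f,M)\le0$. So we have shown that $\sup_M\min_{f\in\mathcal F}J\le0$, where $M$ ranges over all dimensions. The function $J$ is continuous and convex in $f$.

Given $M_1,M_2$ and $t\in[0,1]$, form $M$ from

$$h=th_1+(1-t)h_2,\qquad a=(\sqrt t\,a_1,\sqrt{1-t}\,a_2),\qquad B=B_1\oplus B_2.$$

Its quadratic form at $(u,v_1,v_2)$ is $q_1(\sqrt t\,u,v_1)+q_2(\sqrt{1-t}\,u,v_2)$, so its spectrum lies in $[1,\kappa]$. Both $\|a+Bf(B)a\|^2$ and $h+a^\top f(B)a$ are the corresponding weighted averages of their values at $M_1,M_2$. By concavity of the square root,

$$J(f,M)\ge tJ(f,M_1)+(1-t)J(f,M_2)\qquad\text{for all }f.$$

Fan's minimax theorem [Fan53] states that $\min_f\sup_MJ=\sup_M\min_fJ$ whenever $J$ is continuous and convex in $f$ on a compact convex set and has this averaging property in $M$. Hence one $f$ works for all $M$. ∎

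### A.2 Proof of Theorem 2

Set $\eta=d^{-(c+1)}$ and $N=\eta^{-2}$, and let $\gamma_c\le\|x\|\le2$. All exemplars below have norm at most $2\eta$. For large $d$, we therefore have $Q:=q(x-z)\in[\gamma_c^2/4,\,9\kappa]$. On this interval, $\Phi(Q)=\varphi(Q)/Q^{c+1}$ is twice continuously differentiable, and $-\Phi'$ is bounded below by a positive constant. All error terms are uniform in $M$ and $x$.

**Expanding $y(M)$.** For $i,j\ge2$,

$$4M_{1j}=q(e+e_j)-q(e-e_j),$$

$$2M_{ij}=q(e+e_i+e_j)-q(e+e_i)-q(e+e_j)+q(e).$$

Each coordinate $y_j(M)$ with $j\ge2$ is thus a sum of terms

$$\epsilon\,\alpha\,q(b_1)\cdots q(b_k),\tag{4}$$

with $k\le c$, $\epsilon=\pm1$ and $\alpha>0$, where each $b_i$ has $\langle e,b_i\rangle=1$ and $\|b_i\|^2\le5$. The coordinate $y_1=1$ is one such term, with $k=0$ and $\epsilon=\alpha=1$. There are $O(d^c)$ terms in total. Their data do not depend on $M$, and the coefficients $\alpha$ are bounded independently of $d$. Fix an integer constant $L$ that is at least $4\max(\alpha,5\kappa)/\gamma_c^2$ for all of them.

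**Bundles of lessons.** Given a term (4), an exemplar $z$ and an action $s$, we create one lesson for each $(i_0,\dots,i_c)\in\{1,\dots,LN\}^{c+1}$. Writing $\sigma_j=N/i_j$, this lesson has

$$\rho=\min\{\alpha\sigma_0,\sigma_{k+1},\dots,\sigma_c\},\qquad w_j=z-s\sqrt{\min(\sigma_j,10\kappa)}\;b_j\quad(1\le j\le k).$$

Put $u_0=\alpha$, put $u_j=q(b_j)$ for $1\le j\le k$, and put $u_j=1$ for $j>k$. Since $q(b_j)\ge1$ and $Q\le9\kappa$, the truncation at $10\kappa$ does not affect coverage. The lesson therefore covers $x$ exactly when $i_j<Nu_j/Q$ for every $j$.

As $u_j/Q\le L$, the number of covering lessons is $\prod_j(Nu_j/Q+O(1))$. The bundle contributes

$$s\,N^{c+1}\big[\alpha\,q(b_1)\cdots q(b_k)\,\Phi(q(x-z))+O(\eta^2)\big]\tag{5}$$

to $V(x)$.

**The curriculum.** For $y_1$, use the two bundles with $(z,s)=\pm(\eta e,1)$. For each term (4) of $y_j$ with $j\ge2$, use the two bundles with

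$$(z,s)=\pm(\eta e_j+\epsilon\eta^2e,\ \epsilon).$$

In all cases $0<s\langle e,z\rangle\le\eta$. Each contrasting example $w$ has $s\langle e,w\rangle\le\eta-L^{-1/2}<0$ for large $d$, so the curriculum is truthful. All norms are at most $1+\sqrt{50\kappa}\le9\sqrt\kappa$. The size is $O(d^cN^{c+1})=O(d^{\,2(c+1)^2+c})$.

**The vote.** If $z=\eta e_j+O(\eta^2)$, Taylor expansion gives

$$\Phi(q(x-z))-\Phi(q(x+z))=-4\eta\,\Phi'(q(x))\,(Mx)_j+O(\eta^2).$$

Summing (5) over all bundles and using $\eta d^c=1/d$, we obtain

$$V(x)=4\eta N^{c+1}\,|\Phi'(q(x))|\,\big[\langle My(M),x\rangle+O(1/d)\big].$$

Let $n=My(M)/\|My(M)\|$, which is within angle $\theta_c$ of $e$ by Lemma 1. We have $\|My(M)\|\ge\|y(M)\|\ge1$ and $\eta N^{c+1}\ge d$. The claim follows for a large enough constant $C$. ∎

### A.3 Proof of Theorem 3

**Configurations.** Take integers $n_0,\dots,n_r\ge2$ with sum $d$, and a vector $t\in[-1,1]^{r+1}$. Let $M^\circ$ be diagonal, with the eigenvalue $\lambda_l$ repeated $n_l$ times. Choose orthonormal vectors $v_l,v_l'$ in its $l$-th eigenspace and put

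$$e^\circ=\sum_l\sqrt{|g_l|}\,v_l,\qquad x^\circ=\sum_l\sqrt{|g_l|}\,\Big((-1)^lt_lv_l+\sqrt{1-t_l^2}\;v_l'\Big).$$

Both are unit vectors by (3). Draw $U$ uniformly among orthogonal matrices with $Ue^\circ=e$, and set $M=UM^\circ U^\top$ and $x=Ux^\circ$. Then $M\in\mathcal M_d$, $\|x\|=1$, and

$$\langle e,x\rangle=\sum_lg_lt_l.\tag{6}$$

**The two distributions.** Let $o=(1,\dots,1)/\sqrt{r+1}\in\mathbb R^{r+1}$. For a small constant $\varepsilon\in(0,1)$, define

$$A=oo^\top+\varepsilon(I-oo^\top),\qquad\alpha=\frac{\varepsilon}{2\sqrt{r+1}},\qquad\beta=\Big(\frac1{\sqrt{r+1}}+\varepsilon\Big)^{-1}.$$

Let $K=\lfloor(d-2r-2)/(2r)\rfloor$. Fix integers $N_0,\dots,N_r\ge2K+2$ with sum $d+2K$, which the choice of $K$ permits. We sample from $\mu_\pm$ in three steps.

1. Draw $\xi$ on the unit sphere of $\mathbb R^{r+1}$ with density proportional to $(1+\alpha\langle o,\xi\rangle)^K$.
2. Draw $(k_0,\dots,k_r)$ from the multinomial law with $K$ trials and probability vector
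$$p(\xi)=\frac{o+\alpha A^{-1}\xi}{\sqrt{r+1}\,(1+\alpha\langle o,\xi\rangle)}.$$
3. Output the configuration with $n_l=N_l-2k_l$ and $t=\pm\beta A\xi$.

These steps are well defined. The entries of $p(\xi)$ are positive because $\|A^{-1}\|=1/\varepsilon$, and they sum to one because $A^{-1}o=o$. The $n_l$ are at least two and sum to $d$. Finally, $|(A\xi)_l|\le1/\sqrt{r+1}+\varepsilon$, so $|t_l|\le1$.

**Proof of part 1.** If $\|\xi-o\|>\varepsilon$, then $\langle o,\xi\rangle<1-\varepsilon^2/2$. On the cap $\|\xi-o\|\le\varepsilon/2$, whose area does not depend on $d$, we have $\langle o,\xi\rangle\ge1-\varepsilon^2/8$. Thus

$$\mathbb P(\|\xi-o\|>\varepsilon)\le O(1)\left(\frac{1+\alpha(1-\varepsilon^2/2)}{1+\alpha(1-\varepsilon^2/8)}\right)^K=2^{-\Omega(d)}.$$

When $\|\xi-o\|\le\varepsilon$, equations (3) and (6) give

$$\pm\langle e,x\rangle=\beta\langle g,A\xi\rangle\ge\beta\Big(\frac{\gamma_c}{\sqrt{r+1}}-\varepsilon\Big)=\frac{\gamma_c-\varepsilon\sqrt{r+1}}{1+\varepsilon\sqrt{r+1}}.$$

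We fix $\varepsilon$ small enough that this is at least $\gamma$.

**Reduction of part 2 to Gaussian points.** Let $Z\in\mathbb R^{d\times r}$ have columns $z_1,\dots,z_r$, and let $\mathbf 1\in\mathbb R^r$ be the all-ones vector. The matrix

$$G=(x\mathbf 1^\top-Z)^\top M(x\mathbf 1^\top-Z)$$

determines all the perceived distances. For fixed $Z$ it is bounded, so its law is determined by its Laplace transform on positive definite matrices $\Xi$. Fix such a $\Xi$. It suffices to prove that

$$\Psi(Z)=\mathbb E_{\mu_+}\exp\big(-\tfrac12\operatorname{tr}\Xi G\big)-\mathbb E_{\mu_-}\exp\big(-\tfrac12\operatorname{tr}\Xi G\big)$$

vanishes for all $Z$.

The function $\Psi$ is bounded and continuous. It is invariant under $Z\mapsto OZ$ for orthogonal $O$ fixing $e$, since both $\mu_\pm$ are invariant under $(M,x)\mapsto(OMO^\top,Ox)$. Hence $\Psi$ is a function of the statistic $(Z^\top e,Z^\top Z)$.

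Now let $Z=eb^\top+W$, where $b\in\mathbb R^r$ and the rows of $W$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The density of $Z$ is proportional to

$$\exp\big(b^\top\Sigma^{-1}Z^\top e-\tfrac12\operatorname{tr}\Sigma^{-1}Z^\top Z\big).$$

This is an exponential family in the same statistic, and its natural parameters fill an open set. Suppose that $\mathbb E\Psi(Z)=0$ for all $b,\Sigma$. By uniqueness of Laplace transforms, $\Psi=0$ almost everywhere, and by continuity everywhere. It remains to prove this supposition.

**The Gaussian integral.** Condition on $(n_l)$, $t$ and $U$. The rows of $U^\top(x\mathbf 1^\top-Z)$ are independent Gaussians with covariance $\Sigma$ and means $u_i=x_i^\circ\mathbf 1-e_i^\circ b$. For $Y\sim\mathcal N(u,\Sigma)$ and $\lambda>0$,

$$\mathbb E\exp\big(-\tfrac\lambda2Y^\top\Xi Y\big)=D(\lambda)^{-1/2}\exp\big(-\tfrac12u^\top H(\lambda)u\big),$$

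where $D(\lambda)=\det(I+\lambda\Sigma\Xi)>0$ and $H(\lambda)=\lambda\Xi(I+\lambda\Sigma\Xi)^{-1}$ is symmetric. Write $D_l=D(\lambda_l)$ and $H_l=H(\lambda_l)$. Summing over the rows in the $l$-th eigenspace gives

$$\sum_iu_i^\top H_lu_i=|g_l|\big(\mathbf 1^\top H_l\mathbf 1+b^\top H_lb\big)-2t_l\tau_l,\qquad\tau_l:=g_l\,\mathbf 1^\top H_lb.$$

Since $n_l=N_l-2k_l$, the conditional expectation of $\exp(-\frac12\operatorname{tr}\Xi G)$ is

$$C_0\,\exp\langle t,\tau\rangle\prod_lD_l^{k_l},\tag{7}$$

where $C_0$ does not depend on $(k_l)$, $t$ or $U$.

**Orthogonality.** The matrices above are $r\times r$, so

$$D(\lambda)H(\lambda)=\lambda\,\Xi\operatorname{adj}(I+\lambda\Sigma\Xi)$$

is a polynomial in $\lambda$ of degree at most $r$ that vanishes at zero. This is where the number of examples in a lesson enters. With $D=(D_0,\dots,D_r)$, equation (2) yields

$$\langle D,\tau\rangle=\sum_lg_l\,\mathbf 1^\top D(\lambda_l)H(\lambda_l)\,b=0.\tag{8}$$

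**Reflection.** The multinomial law satisfies $\mathbb E\prod_lD_l^{k_l}=\langle p(\xi),D\rangle^K$. The density of $\xi$ cancels the denominator of $p(\xi)$. Hence the expectation of (7) under $\mu_\pm$ is

$$C_1\int\big(\langle o,D\rangle+\alpha\langle\xi,A^{-1}D\rangle\big)^K\exp\big(\pm\beta\langle\xi,A\tau\rangle\big)\,d\xi,$$

where $d\xi$ is the uniform measure on the sphere and $C_1$ is the same for both signs.

If $\tau=0$, the two integrals coincide. Otherwise, reflect $\xi$ in the hyperplane orthogonal to $A\tau$. By (8), $\langle A^{-1}D,A\tau\rangle=0$, so the reflection preserves the first factor and reverses the sign in the second. The integrals are again equal. Thus $\mathbb E\Psi(Z)=0$, which proves part 2.

**The consequence.** By part 2, each term of $V$ has the same expectation under $\mu_+$ and $\mu_-$. Let $\zeta=2^{-\Omega(d)}$ bound the exceptional probability in part 1. Since $|V|\le m$,

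$$\Delta(1-\zeta)-m\zeta\le\mathbb E_{\mu_+}V=\mathbb E_{\mu_-}V\le-\Delta(1-\zeta)+m\zeta.$$

Therefore $m\ge\Delta(1-\zeta)/\zeta$. ∎

### A.4 Proof of Theorem 1

Let $\gamma>\gamma_c$ and use the curriculum of Theorem 2. A unit vector $x$ with $\pm\langle e,x\rangle\ge\gamma$ satisfies $\pm\langle n,x\rangle\ge\sin(\arcsin\gamma-\theta_c)$. This positive constant exceeds $C/d$ for large $d$, so (1) holds.

Let $\gamma<\gamma_c$. Each lesson contributes a term of the form allowed in Theorem 3, whether or not it is truthful. This gives the lower bound for any lead $2^{-o(d)}$.

For the matching upper bound, take a $\gamma/(2\sqrt\kappa)$-net of size $2^{O(d)}$ in the set of unit vectors with $|\langle e,x\rangle|\ge\gamma$. Teach each net point with its correct action, $\rho=\gamma^2$ and no contrasting examples. A covered point is at Euclidean distance less than $\gamma$ from the exemplar, so no lesson crosses the boundary. Every input in (1) is covered by some lesson, whose weight is at least $\varphi(1)$. Repeating the curriculum $\lceil1/\varphi(1)\rceil$ times gives (1). ∎

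### A.5 Proof of Theorem 4

**Upper bounds.** Two homogeneous halfspaces whose normals make an angle $\theta$ disagree on a Gaussian input with probability $\theta/\pi$. The exemplars $\pm e$ teach the normal $Me$, which is within angle $\theta_0$ of $e$ by Lemma 1. The conditions on $x$ in Theorem 2 fail with probability $o(1)$, uniformly in $M$. This proves both upper bounds.

**A random human.** Fix $0<\theta<\theta_0$ and put

$$t=\tan\theta,\qquad h=\frac1{1+2t^2},\qquad\beta=th,\qquad\sigma=h-\beta^2>0.$$

Write vectors as $w=(w_1,w')$. Draw $v\sim\mathcal N(0,\beta^2I_{d-1}/d)$ independently of $x$, and let

$$q(w)=\lambda\big(\sigma w_1^2+\|w'+w_1v\|^2\big).$$

When $\|v\|=\beta$, the extreme eigenvalues of this form are $\lambda h(1+t^2)(1\pm\sin\theta)$. Their ratio is less than $\kappa$, so we can fix $\lambda$ to place both strictly inside $(1,\kappa)$. As $\|v\|\to\beta$ in probability, the form belongs to $\mathcal M_d$ with probability $1-o(1)$. It therefore suffices to bound the loss averaged over $v$.

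**Monotonicity.** Use coordinates $\omega=(x_1,y,v)$, where $y=x'+x_1v$. Their density is

$$p(\omega)\propto\exp\Big(-\frac d2\big[x_1^2+\|y-x_1v\|^2+\|v\|^2/\beta^2\big]\Big).$$

For an exemplar $z$,

$$q(x-z)/\lambda=\sigma x_1^2+\sigma z_1^2+\|y-z'\|^2-2z_1F_z(\omega),$$

$$F_z(\omega)=\sigma x_1+\langle v,y-z'\rangle-\tfrac12z_1\|v\|^2.$$

A truthful lesson has action $\operatorname{sign}z_1$. For fixed $x_1^2$ and $y$, its contribution to $V$ is therefore nondecreasing in $F_z$.

**Pairing inputs.** Fix $k>2\sigma$ and define the volume-preserving bijection

$$S(x_1,y,v)=(-x_1,\ y,\ v+kx_1y).$$

Then

$$F_z(S\omega)-F_z(\omega)=x_1\Big[k\|y\|^2-2\sigma-k\langle y,z'\rangle-kz_1\langle v,y\rangle-\tfrac12k^2z_1x_1\|y\|^2\Big].$$

In probability, $\|y\|\to1$, $x_1\to0$ and $\langle v,y\rangle\to0$. There are $2^{o(d)}$ exemplars of bounded norm, so a Gaussian union bound gives $\max_z|\langle x',z'\rangle|\to0$, and hence $\max_z|\langle y,z'\rangle|\to0$. With probability $1-o(1)$, the bracket is positive for all exemplars. Let $E$ be the part of this event on which $x_1>0$.

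For $\omega\in E$, we have $V(S\omega)\ge V(\omega)$. The prior is constant, so a human who defers at $\omega$ also defers at $S\omega$. The correct actions at these two points are opposite, so at least one decision is wrong. Since $E$ and $S(E)$ are disjoint, the average loss is at least

$$\int_E\min\{p(\omega),p(S\omega)\}\,d\omega=\mathbb E\big[\mathbb I_E\min\{1,p(S\omega)/p(\omega)\}\big].\tag{9}$$

**The limit.** Let $X=\sqrt d\,x_1$ and $W=\sqrt d\,\langle v,y\rangle$. The pair $(X,W)$ converges in law to $(X,\beta^2X+\beta X')$, where $X,X'$ are independent standard Gaussians. Expanding the density gives

$$\log\frac{p(S\omega)}{p(\omega)}=-X(2W+kX)\Big(1+\frac k{2\beta^2}\Big)+o_{\mathbb P}(1).$$

Let $d\to\infty$ and then $k\downarrow2\sigma$. With $Y=hX+\beta X'$, the bound (9) tends to

$$\mathbb E\big[\mathbb I\{X>0\}\min\{1,\exp(-2hXY/\beta^2)\}\big].$$

The exponential is the ratio of the joint density of $(X,Y)$ at $(-X,Y)$ to its value at $(X,Y)$. The expectation therefore equals

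$$\mathbb P(X>0,Y<0)+\mathbb P(X<0,Y>0)=\frac1\pi\arctan\frac\beta h=\frac\theta\pi.$$

Letting $\theta\uparrow\theta_0$ completes the proof. ∎
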